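# A Short Proof of Strong Duality for Feasible Robust Semi-Definite Programs with a Closed Convex Characteristic Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar and Li showed that a feasible robust semi-definite linear program is in strong duality with its optimistic dual for every linear objective if and only if its robust characteristic cone is closed and convex. We give a short, self-contained proof of this theorem, valid for any nonempty uncertainty set. The main step is that a vector separating the optimal pair from the cone defines an affine map of the feasible set into itself, and this map would lower the optimal value. No homogenized system, recession argument, adjoint map or conjugate function is needed. Under a robust Slater condition, we also recover their results for compact uncertainty sets and for spectral norm uncertainty.

**Key words.** Robust optimization, semi-definite programming, strong duality, characteristic cone.

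**AMS subject classification.** 90C22, 90C25, 90C46

## 1 Introduction

Let $S^m$ be the space of real symmetric $(m\times m)$ matrices, and write $F\succeq 0$ (resp., $F\succ0$) when $F\in S^m$ is positive semi-definite (resp., definite). A semi-definite linear program is specified by a vector $c\in\mathbb R^n$ and a tuple $A=(A_0,\dots,A_n)$ of matrices in $S^m$. It asks to minimize $c^Tx$ subject to
$$A(x):=A_0+\sum_{i=1}^n x_iA_i\succeq0 .$$

Suppose that $A$ is only known to lie in a nonempty set $\mathcal U\subseteq (S^m)^{n+1}$. The *robust counterpart* imposes the constraint for all possible data:
$$(RP)\qquad \inf_{x\in\mathcal F}\ c^Tx,\qquad \mathcal F:=\{x\in\mathbb R^n: A(x)\succeq0,\ \forall A\in\mathcal U\}.$$
The *optimistic dual* selects the most favourable data in the Lagrangian dual:
$$(ODP)\qquad \sup_{A\in\mathcal U,\ F\succeq0}\{-\mathrm{Tr}(A_0F):\ \mathrm{Tr}(A_iF)=c_i,\ i=1,\dots,n\}.$$
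We say that *strong duality holds for $c$* if these two values are equal and the second is attained whenever it is finite. As usual, $\sup\emptyset=-\infty$.

Duality of this type was introduced by Beck and Ben-Tal [1] and characterized for convex inequality constraints in [5]. For semi-definite programs, Jeyakumar and Li [6] considered the *robust characteristic cone*
$$D:=\{(-\mathrm{Tr}(A_1F),\dots,-\mathrm{Tr}(A_nF),\ \mathrm{Tr}(A_0F)+r):\ A\in\mathcal U,\ F\succeq0,\ r\ge0\},$$
with $\mathcal U=\mathcal V_0\times\dots\times\mathcal V_n$ a product of nonempty closed convex sets. Their main result [6, Theorems 2.1 and 2.2] is that, when $\mathcal F\neq\emptyset$, strong duality holds for every $c$ exactly when $D$ is closed and convex.

The sufficiency proof in [6] first homogenizes the constraints. This requires two cases, one of them a recession argument. It then combines separation with an auxiliary linear map, its adjoint and the bipolar theorem. Necessity is obtained from limits of convex combinations of points of $D$.

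A semi-infinite analogue appears in [3]. Dinh, Long and Yao [2, Proposition 2.1 and Theorem 2.1] give a short derivation of a more general theorem, in which the main step is supplied by two quoted formulas for epigraphs of conjugate functions. That step can also be quoted from the nonhomogeneous Farkas lemma for infinite systems [4]. The argument closest to ours is due to Khanh, Khoa and Mo [8, proof of Theorem 3.1]. For conic programs without uncertainty, they add a vanishing multiple of a feasible point to a separating vector.

In this paper, we prove the theorem of [6] in full without quoting any of these results. We add the separating vector to an *arbitrary* feasible point and take the infimum over that point. This single step replaces the homogenization, the adjoint and the bipolar theorem in [6], and the conjugate formulas in [2]. Remark 2.1 compares it with [8]. Our contribution is the proof; the duality theorems themselves are known.

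Section 2 proves the main theorem and its consequence under a robust Slater condition. Section 3 treats spectral norm uncertainty under the same condition. Section 4 contains closing comments.

## 2 Strong Duality and the Characteristic Cone

Throughout, $\mathcal U$ is nonempty, and points of $\mathbb R^{n+1}$ are written $(a,b)$ with $a\in\mathbb R^n$ and $b\in\mathbb R$. We first express both programs in terms of $D$.

**Lemma 2.1.** *The set $D$ is a cone containing $0$. Moreover, for $x,c\in\mathbb R^n$ and $\alpha\in\mathbb R$,*
$$x\in\mathcal F\iff a^Tx\le b\ \text{ for all }(a,b)\in D,\tag{2.1}$$
$$(-c,-\alpha)\in D\iff (ODP)\text{ has a feasible point of value at least }\alpha.\tag{2.2}$$

*Proof.* Multiplying $(F,r)$ by a nonnegative scalar gives the first assertion, and (2.2) restates the definition of $D$. If $(a,b)\in D$ is generated by $(A,F,r)$, then
$$b-a^Tx=\mathrm{Tr}(A(x)F)+r.\tag{2.3}$$
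Every $F\succeq0$ is a sum of matrices $vv^T$, and $\mathrm{Tr}(A(x)vv^T)=v^TA(x)v$. So (2.3) is nonnegative for all $F\succeq0$ and $r\ge0$ if and only if $A(x)\succeq0$. This gives (2.1). □

Our only tool is the separation of a point from a cone. We include its classical nearest-point proof (see, e.g., [7] for this method).

**Lemma 2.2.** *Let $C\subseteq\mathbb R^{n+1}$ be a closed convex cone containing $0$, and let $p\notin C$. Then there exists $w$ such that $w^Td\le0<w^Tp$ for all $d\in C$.*

*Proof.* Let $q$ be a point of $C$ nearest to $p$, and put $w=p-q\ne0$. For $z\in C$, the function $s\mapsto\|w-s(z-q)\|^2$ on $[0,1]$ is smallest at $s=0$, so $w^T(z-q)\le0$. The choice $z=q+d$ gives $w^Td\le0$. The choice $z=0$ gives $w^Tq\ge0$, and hence $w^Tp\ge\|w\|^2>0$. □

We can now prove the main theorem.

**Theorem 2.1. (Strong Duality)** *Suppose that $\mathcal F\neq\emptyset$ and that $D$ is closed and convex. Then strong duality holds for every $c\in\mathbb R^n$.*

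*Proof.* Let $\gamma:=\inf_{x\in\mathcal F}c^Tx<+\infty$.

[**Weak duality**]. By (2.2) and (2.1), every feasible point of (ODP) has value at most $\gamma$. This proves the theorem if $\gamma=-\infty$. If $\gamma$ is finite, then by (2.2) it remains to show that $(-c,-\gamma)\in D$.

[**A self-map of the feasible set**]. Suppose not. Lemma 2.2 gives $w=(y,-t)$ such that
$$a^Ty\le tb\ \text{ for all }(a,b)\in D,\qquad c^Ty<t\gamma .\tag{2.4}$$
Multiplying $w$ by a small positive number, we may assume that $1+t>0$. Let $x\in\mathcal F$. Adding the inequalities for $(a,b)\in D$ in (2.1) and (2.4) gives $a^T(x+y)\le(1+t)b$. Hence, by (2.1),
$$\frac{x+y}{1+t}\in\mathcal F,\qquad\text{and so}\qquad c^Tx+c^Ty\ge(1+t)\gamma .$$
Taking the infimum over $x\in\mathcal F$ yields $c^Ty\ge t\gamma$, contrary to (2.4). □

The converse needs no separation. We compare $D$ with the set of all linear inequalities valid on $\mathcal F$. This set also appears in [2], as the epigraph of the support function of $\mathcal F$.

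**Theorem 2.2. (Characterization)** *Suppose that $\mathcal F\ne\emptyset$. Then strong duality holds for every $c\in\mathbb R^n$ if and only if $D$ is closed and convex.*

*Proof.* Sufficiency is Theorem 2.1. For necessity, let
$$K:=\{(a,b): a^Tx\le b\ \text{ for all }x\in\mathcal F\}.$$
This is an intersection of closed half-spaces, and it contains $D$ by (2.1). Given $(a,b)\in K$, take $c=-a$. The value of (RP) is then finite and at least $-b$. By strong duality, (ODP) has a feasible point of value at least $-b$, so $(a,b)\in D$ by (2.2). Thus $D=K$ is closed and convex. □

Taking $\mathcal U=\mathcal V_0\times\dots\times\mathcal V_n$ gives Theorems 2.1 and 2.2 of [6]. The proof of the main result is now complete.

**Remark 2.1. (Comparison with earlier proofs)** The traditional way to use (2.4) is to show that $t\ge0$ and to test the point $y/t$. The case $t=0$ then needs its own argument, as in the homogenization step of [6].

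The argument of [8] already avoids this split. In our notation, it shows that $t\ge0$, fixes $\bar x\in\mathcal F$, tests the points $(\varepsilon\bar x+y)/(\varepsilon+t)$, and lets $\varepsilon\downarrow0$. Combining a feasible point with a separating vector is therefore a known device, and our saving over [8] is smaller than our saving over [2, 6].

The difference is that we use $\gamma$ as the exact infimum, where [8] uses only a bound on the objective. The contribution of $x$ then cancels without being scaled to zero. Consequently neither the parameter $\varepsilon$ nor the sign of $t$ is needed.

Identity (2.3) also gives a direct proof of [6, Theorem 2.3]. The *robust Slater condition* requires a point $x^0$ with $A(x^0)\succ0$ for all $A\in\mathcal U$.

**Theorem 2.3.** *Suppose that $\mathcal U$ is compact and that the robust Slater condition holds. Then $D$ is closed. Consequently, strong duality holds for every $c$ if and only if $D$ is convex.*

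*Proof.* By compactness, there is $\delta>0$ with $A(x^0)-\delta I_m\succeq0$ for all $A\in\mathcal U$, where $I_m$ is the identity matrix. If $(A,F,r)$ generates $(a,b)\in D$, then (2.3) gives
$$\delta\,\mathrm{Tr}(F)+r\le b-a^Tx^0 .$$
The eigenvalues of $F$ lie in $[0,\mathrm{Tr}(F)]$. So the triples generating a convergent sequence in $D$ are bounded. A subsequence converges to a triple with $A\in\mathcal U$, $F\succeq0$ and $r\ge0$, and this triple generates the limit of the sequence. Thus $D$ is closed, and Theorem 2.2 gives the last assertion. □

The next example shows that convexity of $D$ does not follow from these hypotheses.

**Example 2.1.** Let $m=n=2$, $c=(1,1)$ and $\mathcal U=\mathcal V_0\times\mathcal V_1\times\mathcal V_2$, where
$$\mathcal V_0=\{\mathrm{diag}(u,-u):|u|\le1\},\quad \mathcal V_1=\{\mathrm{diag}(1,0)\},\quad \mathcal V_2=\{\mathrm{diag}(0,1)\}.$$
Then $A(x)=\mathrm{diag}(x_1+u,\,x_2-u)$ and $\mathcal F=[1,\infty)^2$. The robust Slater condition holds at $(2,2)$, and (RP) has value $2$. The dual constraints are $F\succeq0$ and $F_{11}=F_{22}=1$, so (ODP) has value $0$. By Theorem 2.3, $D$ is closed but not convex.

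These data are affinely parameterized, with zero perturbation matrices for $A_1$ and $A_2$. They satisfy the hypotheses of the convexity criterion in the appendix of the preprint [6, Proposition 4.1], so that criterion needs a further assumption. The main theorems of [6] do not depend on it.

## 3 A Tractable Dual under Spectral Norm Uncertainty

Let $\overline A_i\in S^m$ and $\rho_i\ge0$, and let $\mathcal U$ be the product of the balls
$$\mathcal V_i=\{\overline A_i+\rho_i\Delta:\ \Delta\in S^m,\ \|\Delta\|_{\rm spec}\le1\},\qquad i=0,\dots,n.$$
We recover [6, Theorem 3.1]. The interval description at the start of the proof is taken from [6, (3.9)].

**Theorem 3.1.** *For this $\mathcal U$, suppose that the robust Slater condition holds. Then, for every $c\in\mathbb R^n$,*
$$\inf_{x\in\mathcal F}c^Tx=\sup_{F\succeq0}\Big\{\rho_0\mathrm{Tr}(F)-\mathrm{Tr}(\overline A_0F):\ |c_i-\mathrm{Tr}(\overline A_iF)|\le\rho_i\mathrm{Tr}(F),\ i=1,\dots,n\Big\},$$
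*and the supremum is attained whenever it is finite.*

*Proof.* Fix $F\succeq0$. If $\|\Delta\|_{\rm spec}\le1$, then $I_m\pm\Delta\succeq0$, so $|\mathrm{Tr}(\Delta F)|\le\mathrm{Tr}(F)$. The matrices $\Delta=sI_m$ with $|s|\le1$ realize every value in this range. Hence, as $A$ runs over $\mathcal U$, the numbers $\mathrm{Tr}(A_iF)$ run independently over the closed intervals with centres $\mathrm{Tr}(\overline A_iF)$ and radii $\rho_i\mathrm{Tr}(F)$.

It follows that $(a,b)\in D$ if and only if some $F\succeq0$ satisfies
$$|a_i+\mathrm{Tr}(\overline A_iF)|\le\rho_i\mathrm{Tr}(F)\quad(1\le i\le n),\qquad b\ge\mathrm{Tr}(\overline A_0F)-\rho_0\mathrm{Tr}(F).\tag{3.1}$$
These conditions define a convex set of triples $(a,b,F)$, so its projection $D$ is convex. Theorem 2.3 now gives strong duality. By (2.2) and (3.1), (ODP) has a feasible point of value at least $\alpha$ exactly when the displayed maximization problem does. The conclusion follows. □

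## 4 Conclusion and Further Questions

For a feasible robust semi-definite program, the characterization of strong duality rests on two observations. A separating vector induces the self-map $x\mapsto(x+y)/(1+t)$ of the feasible set, which gives sufficiency. Strong duality for all objectives identifies $D$ with the cone of valid inequalities, which gives necessity.

The proof does not say when $D$ is convex. Example 2.1 shows that compact, affinely parameterized data and a robust Slater point are not enough. It would be useful to find further uncertainty sets for which $D$ has an explicit convex description such as (3.1).
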